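\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\widetilde{H}}

\title{A Necessary and Sufficient Condition for Connectedness of\\
Solutions to Separable Integer Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A separable system consists of $m$ inequalities $\sum_{j} f_{ij}(x_j) \ge b_i$
in $n$ variables with finite domains, where the $f_{ij}$ are arbitrary real functions.
Its solution graph joins two feasible solutions that differ in one variable.
We characterize the systems whose solution graph is connected for every right-hand side.
First, we prove that this property is equivalent to a Hall-type condition:
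on every nonempty set $I$ of rows, the conflict dimensions of the variables,
which are homological invariants of single columns, add up to less than $|I|$.
It is also equivalent to a combinatorial exchange condition.
When it holds, any two solutions are joined by a path of length at most $(m+1)n$,
even if the sums are replaced by arbitrary monotone constraints on their terms.
Next, we show that for unimodal functions the condition forbids certain cycles.
The linear case of this result answers a question of Shigenobu and Kamiyama.
For functions given by tables, deciding the condition is coNP-complete,
already for three-element domains.
Finally, for systems that satisfy the condition, we prove a theorem of the alternative.
It gives a quasi-polynomial feasibility algorithm when the functions are unimodal and given by tables.
\end{abstract}

\section{Introduction}

In a separable system, each variable $x_j$ ranges over a finite set $D_j$,
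and a feasible solution has to satisfy
\[
  f_{i1}(x_1) + f_{i2}(x_2) + \dots + f_{in}(x_n) \ge b_i \qquad (i = 1,\dots,m).
\]
No assumption is made on the real functions $f_{ij}$.
The solution graph has the feasible solutions as its vertices,
and its edges are the changes of a single variable.
Integer linear systems are the case $D_j = \{0,1,\dots,d\}$ and $f_{ij}(v) = a_{ij}v$.
Many other reconfiguration problems~\cite{Ito,Nishimura} have this form.
A variable may choose a machine for a job, or a route for a commodity in a capacitated network.
It may also choose a solution for one block of a block-structured integer program,
so that one step replaces a whole block.
In these examples the right-hand side lists the capacities or demands.
We call a system \emph{universally connected}
if its solution graph is connected for every right-hand side.

Universal connectedness has been studied for linear systems.
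Kimura and Suzuki~\cite{KS} showed that an elimination ordering of the coefficient matrix is sufficient.
Shigenobu and Kamiyama~\cite{SK1} showed that it is not necessary.
In~\cite{SK2}, they found a necessary condition, namely the absence of a cyclic sign pattern.
They proved its sufficiency for $m \le 3$, for $n \le 2$, and for $(m,n) = (4,3)$,
and they asked whether it is always sufficient.

Our aim is to characterize universal connectedness for all separable systems.
This problem does not reduce to the linear one by looking at two values of each variable at a time.
Indeed, deleting values can destroy universal connectedness (Example~\ref{ex:pentagon}).
Moreover, a variable may be able to serve any two of three rows but not all three,
which cannot happen for a linear column (Example~\ref{ex:jobs}).
We measure such conflicts by a number $\delta_j(I)$,
the \emph{conflict dimension} of the variable $j$ on a set $I$ of rows.

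First, we prove that a system is universally connected if and only if
\[
  \delta_1(I) + \delta_2(I) + \dots + \delta_n(I) \le |I| - 1
\]
for every nonempty set $I$ of rows.
We also give an equivalent exchange condition that involves no topology.
It yields a path of length at most $(m+1)n$ between any two solutions.
Both conditions depend only on the order in which each $f_{ij}$ ranks the values of $x_j$.
They also guarantee connectedness when each sum is replaced by an arbitrary monotone constraint on its terms.

Next, we derive three consequences.
For unimodal functions, which include concave functions and monotone functions,
the inequalities say that there is no cycle of pairwise conflicts.
The linear case of this statement answers the question of~\cite{SK2} affirmatively.
For functions given by tables, we prove that recognizing universal connectedness is coNP-complete.
Finally, we prove a theorem of the alternative for universally connected systems.
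For unimodal tables, it leads to a quasi-polynomial feasibility algorithm.

Several earlier ideas are related to ours.
Topological Hall conditions go back to Aharoni and Haxell~\cite{AH}.
Wdowinski~\cite{Wdowinski} gave one that is sufficient for the connectedness
of a reconfiguration graph of colorful simplices.
Our condition concerns all right-hand sides at once, and it is also necessary.
Its form was suggested by commutative algebra.
For integer-valued functions, universal connectedness can be read as
torsion-freeness of a tensor product of monomial ideals,
and theorems of Auslander~\cite{Auslander} relate such torsion-freeness to sums of projective dimensions.
This is another route to an algebraic version of the inequalities, but our proof does not use it.
Our main outside tool is a theorem of Kalai and Meshulam~\cite{KM} on Leray numbers.
For a linear system, the inequalities say that the transposed coefficient matrix is dominating
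in the sense of Fischer and Shapiro~\cite{FS}, who used this notion to study binomial ideals.
The exchange condition is close to the isometry properties of Lawrence's lopsided sets~\cite{Lawrence}.

\section{Preliminaries}\label{section:Pre}

We write $[n] := \{1,\dots,n\}$.
Vectors and matrices are compared entrywise, and $P_i$ denotes the $i$th row of a matrix $P$.
A graph without vertices counts as connected.

\begin{definition}[Separable system]
Let $D_1,\dots,D_n$ be nonempty finite sets, and let $D := D_1 \times \dots \times D_n$.
A separable system is a family $F = (f_{ij})$ of functions $f_{ij} \colon D_j \to \RR$,
where $i \in [m]$ and $j \in [n]$.
For $x \in D$, let $F(x)$ be the matrix $(f_{ij}(x_j))$, and let $F_i(x)$ be its $i$th row.
For $b \in \RR^m$, define
\[
  R(F,b) := \Bigl\{ x \in D : \sum_{j \in [n]} f_{ij}(x_j) \ge b_i \text{ for all } i \in [m] \Bigr\}.
\]
\end{definition}

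In algorithmic statements, $b$ is rational and each $f_{ij}$ is given by a table of rational values.

\begin{definition}[Solution graph and solution complex]
For $R \subseteq D$, the graph $G(R)$ has the vertex set $R$,
and two points are adjacent if they differ in exactly one coordinate.
Let $\Delta(\sigma)$ denote the simplex with the vertex set $\sigma$.
The cell complex $X(R)$ consists of all products $\Delta(\sigma_1) \times \dots \times \Delta(\sigma_n)$
with $\sigma_1 \times \dots \times \sigma_n \subseteq R$.
Its $1$-skeleton is $G(R)$.
\end{definition}

\begin{definition}[Universal connectedness]
The system $F$ is universally connected if $G(R(F,b))$ is connected for all $b \in \RR^m$.
\end{definition}

We will replace the inequalities by more general constraints.

\begin{definition}[Monotone set]
A set $C \subseteq D$ is an \emph{$i$-constraint} if $x \in C$, $y \in D$ and $F_i(y) \ge F_i(x)$ imply $y \in C$.
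A \emph{monotone set} is a set $C_1 \cap \dots \cap C_m$, where each $C_i$ is an $i$-constraint.
\end{definition}

The set $D$ is an $i$-constraint, and so are unions and intersections of $i$-constraints.
We call the $i$-constraints $\{x : \sum_j f_{ij}(x_j) \ge c\}$ \emph{additive}.
Thus $R(F,b)$ is a monotone set.
For $p \in \RR^n$ and $P \in \RR^{m \times n}$, define
\[
  B_i(p) := \{x \in D : F_i(x) \ge p\}, \qquad B(P) := \{x \in D : F(x) \ge P\}.
\]
Both sets are products of subsets of $D_1,\dots,D_n$.

\begin{definition}[Deadlock]
A matrix $P \in \RR^{m \times n}$ is \emph{attainable} if $B(P) \ne \emptyset$.
A \emph{deadlock} is a pair $(P,Q)$ of distinct attainable matrices with the following property.
For every $i$ with $P_i \ne Q_i$, replacing the row $P_i$ of $P$ by $Q_i$ gives a matrix that is not attainable.
\end{definition}

Next, we define the conflict dimension.
All homology is reduced and has coefficients in an arbitrary fixed field.
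The \emph{nerve} of a finite indexed family of sets is the simplicial complex
whose faces are the subfamilies with a common point.
The empty subfamily is always a face, and empty members are not vertices.
The group $\HH_{-1}(K)$ is nonzero exactly when $K = \{\emptyset\}$.

\begin{definition}[Conflict dimension]
Let $j \in [n]$ and $I \subseteq [m]$.
For $\theta \in \RR^I$, let $K_j(I,\theta)$ be the nerve of the upper level sets
$\{v \in D_j : f_{ij}(v) \ge \theta_i\}$, $i \in I$.
Define
\[
  \delta_j(I) := \max\{ h \ge 0 : \HH_{h-1}(K_j(I,\theta)) \ne 0 \text{ for some } \theta \in \RR^I \}.
\]
We say that $F$ satisfies the \emph{Hall condition} if
$\sum_{j \in [n]} \delta_j(I) \le |I| - 1$ for all nonempty $I \subseteq [m]$.
\end{definition}

A large threshold makes a level set empty.
Hence the maximum is taken over a nonempty set, and $\delta_j(I) \le \delta_j(I')$ whenever $I \subseteq I'$.

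\begin{example}\label{ex:jobs}
Assign two jobs to three machines.
That is, let $D_1 = D_2 = [3]$, and let $f_{ij}(v)$ be $-1$ if $v = i$ and $0$ otherwise.
Each variable can maximize any two rows at once, so $\delta_j(I) = 0$ for $|I| \le 2$.
The sets $[3] \setminus \{i\}$ have the boundary of a triangle as their nerve, so $\delta_j([3]) = 2$.
Thus the Hall condition fails.
Accordingly, the solution graph for $b = (-1,-1,0)$ consists of two isolated vertices.
\end{example}

\begin{example}\label{ex:pentagon}
Index five rows by $\mathbb{Z}_5$, and let $D_1 = D_2 = \mathbb{Z}_5$.
Let $f_{ij}(v)$ be $1$ if $i \in \{v, v+j\}$ and $0$ otherwise.
Each $K_j(I,\theta)$ is a cone or an induced subgraph of the pentagon with the edges $\{i,i+j\}$.
The two pentagons are complementary.
Hence $\delta_1(I) + \delta_2(I)$ is at most $0,1,2,2,4$ for $|I| = 1,2,3,4,5$, respectively,
and the Hall condition holds.
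If we shrink the domains to $\{0,2\}$ and $\{0,1\}$, then it fails for $I = \{0,3\}$.
\end{example}

\begin{definition}[Forbidden cycle]
The system $F$ is \emph{unimodal} if every $D_j$ is $\{0,1,\dots,d\}$, where $d \ge 1$,
and every upper level set of every $f_{ij}$ is a possibly empty interval of integers.
Two rows $i,i'$ \emph{conflict} in the column $j$ if $f_{ij}$ and $f_{i'j}$ have no common maximizer.
A \emph{forbidden cycle} consists of distinct rows $i_1,\dots,i_\lambda$ and distinct columns $j_1,\dots,j_\lambda$,
where $\lambda \ge 2$, such that $i_\ell$ and $i_{\ell+1}$ conflict in $j_\ell$ for all $\ell \in [\lambda]$.
Here $i_{\lambda+1} := i_1$.
\end{definition}

If $f_{ij}(v) = a_{ij}v$, then $i$ and $i'$ conflict in $j$ exactly when $a_{ij}a_{i'j} < 0$.
A \emph{forbidden pattern} in the sense of~\cite{SK2} is a forbidden cycle
such that all other entries of its $\lambda \times \lambda$ submatrix are zero.

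We use the following standard facts.

\begin{lemma}[{see \cite[Sections 9 and 10]{Bjorner}}]\label{lem:top}
The following statements hold for finite complexes.
\begin{enumerate}[{\rm (a)}]
\item
Let $\varphi \colon K \to K'$ be a simplicial map.
If the subcomplex induced on $\varphi^{-1}(\sigma)$ is contractible for every nonempty face $\sigma$ of $K'$,
then $\varphi$ is a homotopy equivalence.
\item
If a polyhedral complex is covered by subcomplexes all of whose nonempty intersections are contractible,
then it is homotopy equivalent to the nerve of the cover.
\item
If a member of a family is contained in another member,
then deleting it preserves the homotopy type of the nerve.
\item
The homology of a join is given by
\[
  \HH_{h-1}(K_1 * \dots * K_n) \cong \bigoplus_{h_1 + \dots + h_n = h} \ \bigotimes_{j \in [n]} \HH_{h_j - 1}(K_j).
\]
\end{enumerate}
\end{lemma}

The \emph{Leray number} $L(K)$ is the largest $h \ge 0$
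such that $\HH_{h-1}(K') \ne 0$ for some induced subcomplex $K'$ of $K$.

\begin{lemma}[Kalai and Meshulam~\cite{KM}]\label{lem:KM}
If $K_1,\dots,K_n$ are simplicial complexes on the same vertex set,
then $L(K_1 \cap \dots \cap K_n) \le L(K_1) + \dots + L(K_n)$.
\end{lemma}

We can now state our results.

\begin{theorem}\label{thm:main}
For every separable system $F$, the following statements are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $F$ is universally connected.
\item $F$ satisfies the Hall condition.
\item $F$ has no deadlock.
\item For every monotone set $R$, any two points of $R$ are joined in $G(R)$ by a path of length at most $(m+1)n$.
\item For every nonempty monotone set $R$, the complex $X(R)$ is contractible.
\end{enumerate}
If they hold, then a path as in {\rm (iv)} can be computed in polynomial time from $F$ and the two points.
\end{theorem}

\begin{theorem}\label{thm:unimodal}
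A unimodal system is universally connected if and only if it has no forbidden cycle.
In particular, an integer linear system is universally connected
if and only if its coefficient matrix has no forbidden pattern.
\end{theorem}

\begin{theorem}\label{thm:coNP}
Deciding whether a separable system is universally connected is coNP-complete.
This remains true if every $f_{ij}$ is a nondecreasing or nonincreasing function from $\{0,1,2\}$ to $\{0,1\}$.
\end{theorem}

\begin{theorem}\label{thm:feasibility}
Let $F$ be universally connected, and let $b \in \RR^m$.
\begin{enumerate}[{\rm (a)}]
\item
The set $R(F,b)$ is empty if and only if there exist a nonempty set $I \subseteq [m]$
and a matrix $(\alpha_{ij}) \in \RR^{I \times [n]}$ with the following two properties.
For every $i \in I$, we have $\sum_j \alpha_{ij} < b_i$.
For every $j \in [n]$, the nerve of the sets $\{v \in D_j : f_{ij}(v) > \alpha_{ij}\}$, $i \in I$,
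has nonzero reduced homology.
Each $\alpha_{ij}$ can be chosen among the values of $f_{ij}$.
\item
If $F$ is also unimodal, then we can find a point of $R(F,b)$, or decide that there is none,
in time $N^{O(1 + \log m)}$, where $N$ is the size of the input.
\end{enumerate}
\end{theorem}

If the domains have bounded size, then the nerves in (a) have boundedly many distinct members.
By Lemma~\ref{lem:top}(c), the two properties can then be checked in polynomial time.
So, under the promise of universal connectedness, infeasibility has short certificates in this case.

\section{Proof of Theorem~\ref{thm:main}}

We prove (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) $\Rightarrow$ (i)
and (i) $\Rightarrow$ (v) $\Rightarrow$ (i).
The first lemma says that all terms of a row can be maximized simultaneously,
whatever constraints are imposed on the other rows.

\begin{lemma}\label{lem:unanimity}
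Let $F$ be universally connected, and let $i \in [m]$.
Let $S = \bigcap_{r \ne i} C_r$ be nonempty, where each $C_r$ is an $r$-constraint.
Then there exists $z \in S$ such that $F_i(z) \ge F_i(x)$ for all $x \in S$.
\end{lemma}
\begin{proof}
Write $s_i(x) := \sum_j f_{ij}(x_j)$. We begin with a claim about an arbitrary nonempty set $T \subseteq D$.

\emph{Claim.}
Suppose that $G(\{x \in T : s_i(x) \ge c\})$ is connected for every $c \in \RR$.
Let $z$ maximize $s_i$ on $T$.
Then every $x \in T$ is joined to $z$ by a path in $G(T)$ along which the vector $F_i$ is nondecreasing.

Let $Y$ be the set of points that can be reached from $x$ by such paths.
Let $c$ be the maximum of $s_i$ on $Y$, and let $T_c := \{w \in T : s_i(w) \ge c\}$.
Take $w \in Y \cap T_c$ and a neighbor $w' \in T_c$ of $w$.
Then $s_i(w') \ge c = s_i(w)$.
The vectors $F_i(w)$ and $F_i(w')$ differ in at most one entry,
so $F_i(w') \ge F_i(w)$ and $w' \in Y$.
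Since $G(T_c)$ is connected and $T_c$ meets $Y$, we obtain $z \in T_c \subseteq Y$.
This proves the claim.

Next, we show by induction on $k$ that $G(C_1 \cap \dots \cap C_m)$ is connected
whenever each $C_r$ is an $r$-constraint and $C_{k+1},\dots,C_m$ are additive.
The case $k = 0$ is universal connectedness.
Let $k \ge 1$ and $T := \bigcap_{r \ne k} C_r$, which we may assume to be nonempty.
By the induction hypothesis, the claim applies to $T$ and the row $k$.
A path given by the claim that starts in $C_k$ stays in $C_k$.
Thus all points of $T \cap C_k$ are joined within this set to the same point.

The case $k = m$ shows that every monotone set has a connected graph.
Therefore the claim applies to $T = S$ and the row $i$, and its point $z$ has the required property.
\end{proof}

\begin{lemma}\label{lem:nerve}
Let $F$ be universally connected, and let $I \subseteq [m]$.
For each $i \in I$, let $\mathcal{B}_i$ be a finite family of $i$-constraints, and let $C_i$ be its union.
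Then the nerve of the disjoint union of the families $\mathcal{B}_i$
is homotopy equivalent to the nerve of $(C_i)_{i \in I}$.
\end{lemma}
\begin{proof}
We replace the families $\mathcal{B}_i$ by the single sets $C_i$, one row at a time.
Consider one such step.
Sending the nonempty members of $\mathcal{B}_i$ to $C_i$ and fixing all other vertices
defines a simplicial map $\varphi$ from the old nerve to the new one.
We check the hypothesis of Lemma~\ref{lem:top}(a).

Let $\sigma$ be a nonempty face of the new nerve.
If $C_i \notin \sigma$, then its preimage is a simplex.
Otherwise, write $\sigma = \tau_0 \cup \{C_i\}$, where $\tau_0$ consists of constraints of other rows.
For $\tau \subseteq \tau_0$, let $S(\tau)$ be the intersection of the members of $\tau$, with $S(\emptyset) := D$.
Choose $B^* \in \mathcal{B}_i$ that meets $S(\tau_0)$.

Every face of the preimage has the form $\tau \cup \rho$, where $\tau \subseteq \tau_0$ and $\rho \subseteq \mathcal{B}_i$.
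The set $S(\tau)$ meets $B^*$ and every member of $\rho$.
The point that Lemma~\ref{lem:unanimity} gives for $S(\tau)$ lies in every $i$-constraint that meets $S(\tau)$.
Hence $\tau \cup \rho \cup \{B^*\}$ is also a face.
So the preimage is a cone with the apex $B^*$.
\end{proof}

\begin{lemma}\label{lem:necessary}
If $F$ is universally connected, then $F$ satisfies the Hall condition.
\end{lemma}
\begin{proof}
Fix a nonempty set $I \subseteq [m]$.
For each $j$, choose thresholds $(\theta_{ij})_{i \in I}$ whose nerve $K_j$ satisfies $\HH_{\delta_j(I)-1}(K_j) \ne 0$.
Let $\mathcal{B}_i$ consist of the $n$ sets $\{x \in D : f_{ij}(x_j) \ge \theta_{ij}\}$, $j \in [n]$.
Since the coordinates of $x$ can be chosen independently,
the nerve of all these sets is $K_1 * \dots * K_n$.
By Lemma~\ref{lem:top}(d), it has nonzero homology in the degree $\sum_j \delta_j(I) - 1$.
By Lemma~\ref{lem:nerve}, it is homotopy equivalent to a complex with at most $|I|$ vertices.
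Such a complex has no reduced homology in degrees greater than $|I| - 2$.
\end{proof}

The next lemma is the main step. Its proof is in Section~\ref{subsec:hall}.

\begin{lemma}\label{lem:hall}
If $F$ satisfies the Hall condition, then $F$ has no deadlock.
\end{lemma}

\begin{lemma}\label{lem:path}
If $F$ has no deadlock, then Theorem~\ref{thm:main}{\rm (iv)} holds, and the path can be computed in polynomial time.
In particular, $F$ is universally connected.
\end{lemma}
\begin{proof}
Let $R$ be a monotone set, and let $x,y \in R$. Define $P^0 := F(x)$ and $Q := F(y)$.
As long as the attainable matrix $P^{t-1}$ differs from $Q$, the pair $(P^{t-1},Q)$ is not a deadlock.
So we can replace one of the differing rows by the corresponding row of $Q$ and obtain an attainable matrix $P^t$.
We reach $P^k = Q$ for some $k \le m$.
The $i$th row of each $P^t$ is $F_i(x)$ or $F_i(y)$, and hence $B(P^t) \subseteq R$.

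Suppose that we have reached a point $z \in B(P^{t-1})$, and let $i$ be the row replaced next.
Take $w \in B(P^t)$.
For each $j$ with $f_{ij}(z_j) < Q_{ij}$ in turn, change $z_j$ to $w_j$.
For such a $j$, we have $Q_{ij} > P^{t-1}_{ij}$, so the $j$th column of $P^t$ is at least that of $P^{t-1}$.
Thus the point stays in $B(P^{t-1})$.
After these at most $n$ changes, it lies in $B(P^t)$.

Starting from $x \in B(P^0)$, we reach $B(Q)$ in at most $mn$ steps.
Since $B(Q)$ is a product set that contains $y$, at most $n$ further steps lead to $y$.
We can test attainability and find the points $w$ column by column, so the construction takes polynomial time.
\end{proof}

\begin{lemma}\label{lem:contractible}
If $F$ is universally connected, then $X(R)$ is contractible for every nonempty monotone set $R = C_1 \cap \dots \cap C_m$.
\end{lemma}
\begin{proof}
We use induction on the number of rows $i$ for which $C_i$ is not of the form $B_i(p)$.
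If there is none, then $R$ is a product set and $X(R)$ is a product of simplices.
Otherwise, take such a row $i$, and let $S := \bigcap_{r \ne i} C_r$.
For $x \in R$, define $R_x := S \cap B_i(F_i(x)) \subseteq R$.

Every cell of $X(R)$ has a vertex $x$ that minimizes all of $f_{i1},\dots,f_{in}$ over the vertices of the cell.
The cell then lies in $X(R_x)$. Thus the complexes $X(R_x)$ cover $X(R)$.
The intersection of any nonempty collection of them is $X(S \cap B_i(p))$,
where $p$ is the entrywise maximum of the corresponding vectors $F_i(x)$.
It is nonempty by Lemma~\ref{lem:unanimity}, and so it is contractible by the induction hypothesis.
By Lemma~\ref{lem:top}(b), $X(R)$ is homotopy equivalent to a simplex.
\end{proof}

Lemmas~\ref{lem:necessary}, \ref{lem:hall} and \ref{lem:path} show that (i)--(iv) are equivalent.
Lemma~\ref{lem:contractible} gives (i) $\Rightarrow$ (v).
The converse holds because a contractible complex has a connected $1$-skeleton.
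It remains to prove Lemma~\ref{lem:hall}.

\subsection{Proof of Lemma~\ref{lem:hall}}\label{subsec:hall}

By Example~\ref{ex:pentagon}, the Hall condition does not survive arbitrary restrictions of the domains.
First, we show that it survives restrictions to upper level sets.

\begin{lemma}\label{lem:restriction}
Suppose that $F$ satisfies the Hall condition.
Let $r \in [m]$ and $p \in \RR^n$, and suppose that all sets $D'_j := \{v \in D_j : f_{rj}(v) \ge p_j\}$ are nonempty.
Then the restriction of $F$ to the domains $D'_j$ satisfies the Hall condition.
\end{lemma}
\begin{proof}
Write $\delta'_j$ for the conflict dimensions of the restriction.
Fix a nonempty set $I$ and a column $j$, and let $h := \delta'_j(I)$.
Choose $\theta \in \RR^I$ such that the nerve $K'$ of the restricted level sets satisfies $\HH_{h-1}(K') \ne 0$.
Let $K := K_j(I,\theta)$ be the nerve of the unrestricted level sets.
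Let $K^+$ be the nerve obtained by adding the member $D'_j$ to this unrestricted family.

The complex $K^+$ is the union of $K$ and a cone over $K'$, and these two parts intersect in $K'$.
The Mayer--Vietoris sequence contains
\[
  \HH_{h}(K^+) \longrightarrow \HH_{h-1}(K') \longrightarrow \HH_{h-1}(K).
\]
So at least one of the two outer groups is nonzero.
If $r \notin I$, then $K^+$ has the form $K_j(I \cup \{r\},\theta')$.
If $r \in I$, then the two level sets of $f_{rj}$ are nested,
and $K^+$ is homotopy equivalent to a complex of this form by Lemma~\ref{lem:top}(c).
Hence
\[
  \delta'_j(I) \le \delta_j(I) \qquad \text{or} \qquad \delta'_j(I) \le \delta_j(I \cup \{r\}) - 1 .
\]
If the first inequality holds for every $j$, then $\sum_j \delta'_j(I) \le |I| - 1$.
Otherwise, the second one holds for some $j$, and $\delta'_j(I) \le \delta_j(I \cup \{r\})$ holds for every $j$.
In this case,
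\[
  \sum_j \delta'_j(I) \le \sum_j \delta_j(I \cup \{r\}) - 1 \le |I \cup \{r\}| - 2 \le |I| - 1. \qedhere
\]
\end{proof}

Suppose that Lemma~\ref{lem:hall} is false.
Among all systems that satisfy the Hall condition and all their deadlocks,
choose $F$ and $(P,Q)$ so that $I := \{i : P_i \ne Q_i\}$ has the smallest size $k$.
Then $k \ge 2$, since for $k = 1$ the replacement of the differing row gives the attainable matrix $Q$.

Call a matrix $M$ a \emph{mixture} if $M_i \in \{P_i,Q_i\}$ for every $i$.
If a mixture $M \notin \{P,Q\}$ were attainable, then $(P,M)$ would be a deadlock with fewer differing rows.
Thus $P$ and $Q$ are the only attainable mixtures.

Let $W$ be the entrywise minimum of $P$ and $Q$.
Restricting $D$ to the nonempty product set $B(W)$ does not change which mixtures are attainable.
By Lemma~\ref{lem:restriction}, applied once for each row, it also preserves the Hall condition.
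So we may assume that
\begin{equation}\label{eq:base}
  F(x) \ge W \qquad \text{for all } x \in D.
\end{equation}

Let $K$ be the nerve of the $2k$ nonempty sets $B_i(P_i)$ and $B_i(Q_i)$, $i \in I$.
Denote the corresponding vertices by $p_i$ and $q_i$.
We estimate $L(K)$ from both sides.

\textbf{Lower bound.}
Consider a face of $K$ that meets every pair $\{p_i,q_i\}$.
Any choice of one of its vertices from each pair describes an attainable mixture,
because the rows outside $I$ are satisfied by \eqref{eq:base}.
The only attainable mixtures are $P$ and $Q$, and they differ in at least two rows.
Hence the only such faces are $\{p_i : i \in I\}$ and $\{q_i : i \in I\}$.
In particular, they are maximal faces.
Let $K^\circ$ be the subcomplex obtained by removing these two faces.

Sending $p_i$ and $q_i$ to $i$ defines a simplicial map from $K^\circ$ to the boundary of $\Delta(I)$.
Let $S$ be a nonempty proper subset of $I$.
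The subsystem with the rows $S$ satisfies the Hall condition and has fewer than $k$ rows.
By the choice of $k$, it has no deadlock, so it is universally connected by Lemma~\ref{lem:path}.
By Lemma~\ref{lem:nerve}, the preimage of $S$ is homotopy equivalent to
the nerve of the sets $B_i(P_i) \cup B_i(Q_i)$, $i \in S$.
These sets all contain $B(P)$, so their nerve is a simplex.
By Lemma~\ref{lem:top}(a), $K^\circ$ is homotopy equivalent to a sphere of dimension $k-2$.

The complex $K$ arises from $K^\circ$ by attaching two cells of dimension $k-1$. In the exact sequence
\[
  \HH_{k-1}(K) \longrightarrow H_{k-1}(K,K^\circ) \longrightarrow \HH_{k-2}(K^\circ),
\]
the middle space has dimension $2$ and the last one has dimension $1$.
Therefore $\HH_{k-1}(K) \ne 0$, and $L(K) \ge k$.

\textbf{Upper bound.}
For $j \in [n]$, let $K^j$ be the nerve of the sets
\[
  \{v \in D_j : f_{ij}(v) \ge P_{ij}\} \quad \text{and} \quad \{v \in D_j : f_{ij}(v) \ge Q_{ij}\} \qquad (i \in I),
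\]
again with the vertices $p_i$ and $q_i$.
Product sets intersect exactly when their factors do, so $K = K^1 \cap \dots \cap K^n$.
By \eqref{eq:base}, for each $i$ at least one of the two displayed sets is $D_j$.
Hence an induced subcomplex of $K^j$ that contains both $p_i$ and $q_i$ for some $i$ is a cone.
Every other induced subcomplex has the form $K_j(I',\theta)$ with $I' \subseteq I$.
Thus $L(K^j) \le \delta_j(I)$.
Lemma~\ref{lem:KM} and the Hall condition now give
\[
  k \le L(K) \le \sum_{j \in [n]} \delta_j(I) \le k - 1,
\]
a contradiction. This proves Lemma~\ref{lem:hall} and Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:unimodal}}

\begin{lemma}\label{lem:interval}
Let $F$ be unimodal.
Then $\delta_j(I) = 1$ if two rows of $I$ conflict in the column $j$, and $\delta_j(I) = 0$ otherwise.
\end{lemma}
\begin{proof}
Regard the intervals of integers as subpaths of the path $0,1,\dots,d$.
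By Lemma~\ref{lem:top}(b), their nerve is homotopy equivalent to a disjoint union of paths.
Hence $\delta_j(I) \le 1$, with equality exactly when some $K_j(I,\theta)$ has at least two components.
In that case, two nonempty level sets are disjoint.
They contain the maximizers of their functions, so the two rows conflict.

Conversely, suppose that $i,i' \in I$ conflict in $j$.
Take the maxima of $f_{ij}$ and $f_{i'j}$ as the thresholds of these two rows, and make all other level sets empty.
The nerve then consists of two isolated vertices.
\end{proof}

If $F$ has a forbidden cycle, then its set of rows violates the Hall condition by Lemma~\ref{lem:interval}.
Conversely, suppose that a set $I$ violates the Hall condition.
Then at least $|I|$ columns have a conflict within $I$.
Choose one conflicting pair for each of these columns.
This gives a loopless multigraph with $|I|$ vertices and at least $|I|$ edges.
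It contains a cycle, which is a forbidden cycle.
The first statement now follows from Theorem~\ref{thm:main}.

For the second statement, let $f_{ij}(v) = a_{ij}v$.
It suffices to show that a shortest forbidden cycle is a forbidden pattern.
Otherwise, after a cyclic shift of the indices, we have $a_{i_t j_\lambda} \ne 0$ for some $1 < t < \lambda$.
The entries $a_{i_1 j_\lambda}$ and $a_{i_\lambda j_\lambda}$ have opposite signs,
so $i_t$ conflicts in $j_\lambda$ with $i_1$ or with $i_\lambda$.
Then the rows $i_1,\dots,i_t$ or the rows $i_t,\dots,i_\lambda$ carry a shorter forbidden cycle.
This contradiction proves Theorem~\ref{thm:unimodal}.

\section{Proof of Theorem~\ref{thm:coNP}}

First, we prove membership in coNP.
By Theorem~\ref{thm:main}, $F$ fails to be universally connected exactly when it has a deadlock $(P,Q)$.
Round each entry $P_{ij}$ and $Q_{ij}$ up to the nearest value of $f_{ij}$.
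This is possible because $P$ and $Q$ are attainable, and it changes no level set.
Rows that differed still differ, since otherwise their replacement would have given an attainable matrix.
We obtain a deadlock of polynomial size, and it can be verified in polynomial time.

Next, we prove hardness by a reduction from 3-SAT.
It adapts the reduction for paths avoiding forbidden pairs~\cite{GMO};
see also~\cite{Szeider} on forbidden transitions.
Take a formula with $k \ge 2$ clauses, none of which contains complementary literals.
Let $E$ be the set of unordered pairs of occurrences of complementary literals.

We construct a digraph with labeled arcs.
Its vertices are $c_1,\dots,c_k$ and the pairs $(o,e)$ with $o \in e \in E$. Put $c_0 := c_k$.
Let $o$ be an occurrence in the $t$th clause, and let $e_1,\dots,e_s$ be the members of $E$ that contain $o$.
For each such $o$, we add the directed path
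\[
  c_{t-1} \to (o,e_1) \to \dots \to (o,e_s) \to c_t .
\]
The arc entering $(o,e)$ has the label $e$, and all arcs entering $c_t$ have the label $t$.
We say that a label \emph{owns} the heads of its arcs. Every vertex has exactly one owner.

A directed cycle selects one occurrence from each clause.
Its labels are distinct exactly when no two selected occurrences are complementary.
Hence the formula is satisfiable if and only if there is a directed cycle with distinct labels.

The system $F$ has one row for each vertex and one column for each label. All domains are $\{0,1,2\}$.
Write $\chi_U$ for the indicator function of a set $U$.
\begin{itemize}
\item
In the column $t \in [k]$, the row $c_t$ has the function $\chi_{\{0\}}$,
and the tails of the arcs labeled $t$ have $\chi_{\{1,2\}}$.
\item
A label $e \in E$ appears on two arcs $u \to w$ and $u' \to w'$ with four distinct ends.
In the column $e$, the rows $u,w,u',w'$ have the functions
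$\chi_{\{1,2\}}$, $\chi_{\{0\}}$, $\chi_{\{0,1\}}$, $\chi_{\{2\}}$, respectively.
\end{itemize}
All other functions are zero.
Every function is nondecreasing or nonincreasing, so $F$ is unimodal.
The conflicting pairs of a column are the ends of its arcs and, for a column $e$, the additional pair $\{w,w'\}$.
Thus a directed cycle with distinct labels is a forbidden cycle.

Conversely, consider a forbidden cycle of length $\lambda$.
Each of its $\lambda$ columns owns at least one of its two adjacent rows on the cycle.
There are only $\lambda$ rows on the cycle, and each has only one owner.
Hence each column owns exactly one of its two rows, and each row is owned by exactly one of its two columns.
So no pair $\{w,w'\}$ is used, and the corresponding arcs form a directed cycle with distinct labels.

By Theorem~\ref{thm:unimodal}, $F$ is universally connected if and only if the formula is unsatisfiable.
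This proves Theorem~\ref{thm:coNP}.

\section{Proof of Theorem~\ref{thm:feasibility}}

First, we prove (a). Given $I$ and $(\alpha_{ij})$, define
\[
  U_{ij} := \{v \in D_j : f_{ij}(v) > \alpha_{ij}\}, \qquad
  C'_i := \{x \in D : x_j \in U_{ij} \text{ for some } j\}.
\]
Let $K_j$ be the nerve of $(U_{ij})_{i \in I}$, and let $K$ be the nerve of $(C'_i)_{i \in I}$.
By Lemma~\ref{lem:nerve}, $K$ is homotopy equivalent to $K_1 * \dots * K_n$.
By Lemma~\ref{lem:top}(d), $K$ has nonzero reduced homology if and only if every $K_j$ does.

Suppose that the two properties hold.
Then $K$ is not the full simplex on $I$, so the sets $C'_i$ have no common point.
Since $\sum_j \alpha_{ij} < b_i$, each $C'_i$ contains $R(F,b)$. Hence $R(F,b) = \emptyset$.

Conversely, suppose that $R(F,b) = \emptyset$, and let $C_i$ be the set defined by the $i$th inequality.
Choose a minimal set $I$ with $\bigcap_{i \in I} C_i = \emptyset$.
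We process the rows $i \in I$ one at a time.
Let $S$ be the intersection of the current sets of the other rows in $I$. It is nonempty by minimality.
Take $z \in S$ from Lemma~\ref{lem:unanimity}, and put $\alpha_{ij} := f_{ij}(z_j)$.
Since $z \notin C_i$, we have $\sum_j \alpha_{ij} < b_i$.
The $i$-constraint $C'_i$ contains $C_i$, and it is disjoint from $S$ by the choice of $z$.
We replace $C_i$ by $C'_i$.
The family still has no common point, and every proper subfamily still has one.
At the end, $K$ is the boundary of $\Delta(I)$, so $\HH_{|I|-2}(K) \ne 0$. This proves (a).

Next, we prove (b).
A column of a matrix is \emph{mixed} if it has both a positive and a negative entry.
We use the following decomposition theorem, stated here in transposed form.

\begin{lemma}[Fischer, Morris and Shapiro~\cite{FMS}]\label{lem:FMS}
Let $A$ be an integer matrix with at least one column.
Suppose that all columns of $A$ are mixed, and that no nonempty square submatrix has all its columns mixed.
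Then there exist a column $j$ and a partition of the rows into sets $I^+$ and $I^-$ with the following properties.
The column $j$ is nonnegative on $I^+$ and nonpositive on $I^-$,
and every other column is zero on $I^+$ or zero on $I^-$.
\end{lemma}

A \emph{box} is a nonempty product of intervals in $D$.
A \emph{cut} divides a box into two boxes according to whether $x_j \le t$ holds.
A box is \emph{$0$-refutable} if some single inequality fails at all of its points.
We can test this by maximizing each term separately.

\begin{lemma}\label{lem:tree}
Let $F$ be unimodal and universally connected, and suppose that $R(F,b) = \emptyset$.
Then successive cuts divide $D$ into at most $m$ boxes that are all $0$-refutable.
\end{lemma}
\begin{proof}
Take $I$ and $(\alpha_{ij})$ from (a).
By Lemma~\ref{lem:interval}, each $K_j$ is $\{\emptyset\}$ or has at least two components.
In the first case, all sets $U_{ij}$ of the column $j$ are empty.
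Let $J$ be the set of columns in the second case.
For $j \in J$, there is an integer $t_j$ such that every nonempty interval $U_{ij}$
lies in $\{v \le t_j\}$ or in $\{v > t_j\}$, and both possibilities occur.

Define a matrix $A = (a_{ij})$ on $I \times J$ as follows.
Put $a_{ij} := 0$ if $U_{ij}$ is empty.
Otherwise, put $a_{ij} := 1$ if $U_{ij} \subseteq \{v > t_j\}$, and $a_{ij} := -1$ if $U_{ij} \subseteq \{v \le t_j\}$.
All columns of $A$ are mixed.
Two rows with opposite signs in a column conflict in that column.
So, by Lemma~\ref{lem:interval} and the Hall condition, no nonempty square submatrix has all its columns mixed.

If $J \ne \emptyset$, take $j$, $I^+$ and $I^-$ from Lemma~\ref{lem:FMS}.
Both parts are nonempty because the column $j$ is mixed. We cut at $x_j \le t_j$.
In the box with $x_j \le t_j$, we have $x_j \notin U_{ij}$ for all $i \in I^+$.
There we continue with the rows $I^+$ and those columns other than $j$ that are zero on $I^-$.
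These columns are mixed on $I^+$, so we can repeat the argument as long as a column remains.
In the other box, we continue symmetrically with $I^-$.

When no column is left, every remaining row $i$ satisfies $x_j \notin U_{ij}$
for all $j \in [n]$ and all $x$ in the current box.
Thus $\sum_j f_{ij}(x_j) \le \sum_j \alpha_{ij} < b_i$ on this box.
The final boxes correspond to disjoint nonempty sets of rows, so there are at most $m$ of them.
\end{proof}

We search for such a division by the rank method of Ehrenfeucht and Haussler~\cite{EH}.
For $r \ge 1$, call a box \emph{$r$-refutable} if it is $(r-1)$-refutable,
or if some cut divides it into an $(r-1)$-refutable box and an $r$-refutable box.
By induction, an $r$-refutable box contains no solution, and all its sub-boxes are $r$-refutable.
A box that successive cuts divide into $\ell$ boxes that are $0$-refutable is $\lfloor \log_2 \ell \rfloor$-refutable,
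since one side of the first cut contains at most $\ell/2$ of them.
By Lemma~\ref{lem:tree}, $R(F,b)$ is empty if and only if $D$ is $\lfloor \log_2 m \rfloor$-refutable.

To test a box for $r \ge 1$, we first test whether it is $(r-1)$-refutable, and accept if it is.
Otherwise, we run this test on both sides of every cut.
If no side passes, we reject. If a side passes, we discard it and repeat with the other side.
This is correct because $r$-refutability is inherited by sub-boxes.
There are at most $nd+1$ rounds, each with at most $2nd+1$ tests for $r-1$.
Hence feasibility is decided in time $N^{O(1+\log m)}$.

Finally, fixing a variable deletes a column and changes $b$, and so it creates no forbidden cycle.
We can therefore find a solution by fixing the variables one at a time, using at most $n(d+1)$ feasibility tests.
This proves Theorem~\ref{thm:feasibility}.

\section{Conclusion}

We have characterized universal connectedness for all separable systems,
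both by a Hall-type condition and by the absence of deadlocks,
and we have determined the complexity of recognizing it from tables.
Our results on feasibility are less complete.
We do not know whether feasibility of universally connected systems given by tables
can be decided in polynomial time.
Without unimodality, we do not know whether quasi-polynomial time suffices.

\end{document}
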